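\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{A Counting Proof of Input-to-State Stability for Parallel-Switched Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In parallel-Switched Model Predictive Control, a supervisor chooses among finitely many controllers. It may return to one of them only if that controller's optimal value has dropped, up to a disturbance term, since its previous activation. The main stability theorem of Niep\"otter, Grimm, and Cunis states that this rule yields Input-to-State stability. We give a short, elementary proof in the setting of their robust framework: each controller has terminal ingredients, and each prediction model is exact up to the disturbance and incrementally open-loop stable for all plant inputs. A pigeonhole count replaces the multiple Lyapunov function theorem, the asymptotic gain characterization, and the limit calculations of the original argument. The resulting estimate is explicit, holds at every sampling instant, and is uniform over all admissible switching signals.
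\end{abstract}

\section{Introduction}
A single cost function rarely expresses everything that is asked of a Model Predictive Controller (MPC). Niep\"otter, Grimm, and Cunis \cite{ngc} therefore run several MPCs side by side and let a supervisor select the input that reaches the plant. They call this scheme parallel-Switched MPC (pSMPC). Since switching between stabilizing controllers can destabilize a plant, the supervisor must obey a decrease condition whenever it returns to a controller. Their main stability result \cite[Theorem~2]{ngc} asserts that the closed loop is then Input-to-State stable (ISS). This note proves that theorem by counting the instants at which the active optimal value can be large.

\subsection{Literature Review}
The comparison of Lyapunov values at successive activations of one mode goes back to Peleties and DeCarlo \cite{peleties} and Branicky \cite{branicky}; see also \cite{liberzon}. These criteria concern undisturbed systems. ISS of switched systems is more often derived from dwell-time conditions \cite{vu,liu,ahmed}, which pSMPC does not impose. Switching between MPC cost functions was studied in \cite{magni,mueller}. The individual robust MPCs used in \cite{ngc} are due to K\"ohler and Zeilinger \cite{koehler}.

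The only earlier proof of the theorem that we know is the one in \cite{ngc}. It obtains stability without disturbances from the criterion in \cite{liberzon}, derives an asymptotic gain through a chain of upper and lower limits, and combines the two by a characterization of ISS \cite{tran}.

Three ideas used below are classical. Lemma~\ref{lm:max} is the usual passage from a dissipation inequality to its max-form, cf.\ \cite{jiang,gruene}. Bounding the overshoot with one loss per mode is a quantitative version of the nested level sets in \cite{branicky,liberzon}. Waiting until the state is small and then restarting a stability estimate is familiar from \cite{sontag}.

\subsection{Contribution}
We prove \cite[Theorem~2]{ngc} under its standing hypotheses, written out as Assumptions~\ref{as:model}--\ref{as:term} and compared with the original wording in Remark~\ref{rm:hyp}. The proof rests on one observation. Above a level set by the disturbance, the active optimal value contracts both when the supervisor stays with a controller and when it returns to one. With $M$ controllers, all but $Mn^2$ instants have thus been preceded by $n$ contractions. Hence $n$ such instants soon occur in a row, and during them the whole state becomes small.

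No stability theorem for switched systems and no characterization of ISS is used. The comparison functions are given by formulas that do not involve the switching signal.

Section~\ref{sec:pre} fixes the setting, Section~\ref{sec:main} contains the proof, and Section~\ref{sec:ex} works through two small examples.

\section{Preliminaries}\label{sec:pre}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^TAx$, and $\|\nu\|_\infty=\sup_t\|\nu(t)\|$. Powers of a map are iterates, so $\rho^0=\id$ and $\rho^{n+1}=\rho\circ\rho^n$. The class $\Kinf$ consists of the increasing homeomorphisms of $[0,\infty)$. A function is of class $\mathcal{KL}$ if it is continuous, strictly increasing, and zero at zero in its first argument, and nonincreasing with limit zero in its second. An empty maximum is zero.

\subsection{Control Structure}
The plant $\dot\xi=F(\xi,\mu)+\nu$ has a bounded disturbance $\nu$. It is sampled at times $t_k$, $k=0,1,\dots$, and its input is held at $u(k)\in\mathcal U$ between $t_k$ and $t_{k+1}$. The MPC with index $i\in\mathcal I=\{1,\dots,M\}$ receives the state $x^i(k)=T^i(\xi(t_k))\in\mathbb R^{n_i}$. The dimensions $n_i$ may differ, and a single $x^i$ need not determine $\xi$. We put
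\[
|x(k)|=\max_{i\in\mathcal I}\|x^i(k)\|.
\]

\begin{assumption}\label{as:model}
For all $i$ and $k$,
\[
x^i(k+1)=f_i(x^i(k),u(k))+w^i(k),
\]
where $f_i$ is continuous, $f_i(0,0)=0$, and $\|w^i(k)\|\le\omega(\|\nu\|_\infty)$ for a fixed $\omega\in\Kinf$.
\end{assumption}

\begin{assumption}\label{as:trans}
For some $\overline\alpha\in\Kinf$ and all $k$, we have $\overline\alpha(\|\xi(t_k)\|)\le\sum_i\|x^i(k)\|$.
\end{assumption}

\subsection{Robust Model Predictive Control}
\begin{assumption}[Open-loop stability]\label{as:open}
There are continuous functions $V_{\delta,i}$ and $\alpha_1,\dots,\alpha_4\in\Kinf$ such that, for all $i$, all $x,z,w\in\mathbb R^{n_i}$, and all $u\in\mathcal U$,
\begin{gather}
\alpha_1(\|x-z\|)\le V_{\delta,i}(x,z)\le\alpha_2(\|x-z\|),\label{eq:d1}\\
\begin{split}
&V_{\delta,i}(f_i(x,u)+w,f_i(z,u))-V_{\delta,i}(x,z)\\
&\qquad\qquad\le-\alpha_3(\|x-z\|)+\alpha_4(\|w\|).
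\end{split}\label{eq:d2}
\end{gather}
\end{assumption}

At the state $x$, the $i$-th MPC computes
\begin{equation}\label{eq:ocp}
\begin{aligned}
\overline V_i(x)=\min\ &\lambda_iV_{\delta,i}(x,\bar x_0)+\|\bar x_N\|_{P_i}^2\\
&+\textstyle\sum_{l=0}^{N-1}\big(\|\bar x_l\|_{Q_i}^2+\|\bar u_l\|_{R_i}^2\big)
\end{aligned}
\end{equation}
over all sequences with $\bar x_{l+1}=f_i(\bar x_l,\bar u_l)$, $\bar x_l\in\mathcal X_i$, $\bar u_l\in\mathcal U_i$, and $\bar x_N\in\mathcal X_i^N$. The initial point $\bar x_0$ is free. Here $N\ge1$, $\lambda_i>0$, $Q_i,R_i\succ0$, and $P_i\succeq0$. The MPC proposes the first input $\pi_i(x)=\bar u_0$ of a minimizer.

\begin{assumption}[Terminal ingredients]\label{as:term}
The sets $\mathcal X_i^N\subseteq\mathcal X_i$ and $\mathcal U_i\subseteq\mathcal U$ are compact and contain the origin. There is a gain $K_i$ such that $x\in\mathcal X_i^N$ and $u=-K_ix$ imply $u\in\mathcal U_i$, $f_i(x,u)\in\mathcal X_i^N$, and
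\[
\|f_i(x,u)\|_{P_i}^2\le\|x\|_{P_i}^2-\|x\|_{Q_i}^2-\|u\|_{R_i}^2 .
\]
\end{assumption}

\begin{remark}\label{rm:hyp}
These are the hypotheses of the robust framework in \cite{ngc}, with two conventions made explicit. First, \cite{ngc} assumes exact sampled models and writes $\nu$ for the disturbance of both plant and models; $\omega$ converts one into the other. Second, \cite{ngc} postulates open-loop stability of the plant in order to apply \cite{koehler}, which supplies the penalties $V_{\delta,i}$. Assumption~\ref{as:open} is the form of that postulate in \cite[Assumption~3]{koehler}. As it describes the plant, we take it for every plant input; Section~\ref{sec:ex} shows why. Knowledge of $\nu$, also assumed in \cite{ngc}, is needed only to implement the supervisor.
\end{remark}

The following property of a single MPC is from \cite[Theorem~1]{koehler} and is also the starting point of \cite{ngc}. We recall its argument for completeness.

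\begin{proposition}\label{pr:single}
Under Assumptions~\ref{as:model}, \ref{as:open}, and \ref{as:term}, problem \eqref{eq:ocp} always has a minimizer. After decreasing $\alpha_1,\alpha_3$ and increasing $\alpha_2,\alpha_4$, we have for all $i,x,w$
\begin{gather}
\alpha_1(\|x\|)\le\overline V_i(x)\le\alpha_2(\|x\|),\label{eq:v1}\\
\overline V_i(f_i(x,\pi_i(x))+w)-\overline V_i(x)\le-\alpha_3(\|x\|)+\alpha_4(\|w\|).\label{eq:v2}
\end{gather}
\end{proposition}

\begin{proof}
The feasible set is compact and contains the zero sequence, which gives a minimizer and the upper bound. For a minimizer, $\overline V_i(x)\ge\|\bar x_0\|_{Q_i}^2+\lambda_iV_{\delta,i}(x,\bar x_0)$. Shifting it by one step and appending the terminal controller changes the cost by at most
$-\|\bar x_0\|_{Q_i}^2-\lambda_i\alpha_3(\|x-\bar x_0\|)+\lambda_i\alpha_4(\|w\|)$.
The remaining claims follow because $\|\bar x_0\|$ or $\|x-\bar x_0\|$ is at least $\|x\|/2$.
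\end{proof}

\subsection{Switched Systems Stability}
The supervisor picks $\sigma(k)\in\mathcal I$ and applies $u(k)=\pi_{\sigma(k)}(x^{\sigma(k)}(k))$. A \emph{run} of MPC $i$ is a maximal interval of instants on which $\sigma=i$. Its first instant is an \emph{activation}.

\begin{definition}
If $k$ is not an activation, its \emph{predecessor} is $p(k)=k-1$. If $k$ is an activation, $p(k)$ is the previous activation of the same MPC. The first activation of an MPC has no predecessor.
\end{definition}

Thus $p(k)<k$ and $\sigma(p(k))=\sigma(k)$. It is convenient to write dissipation inequalities with a maximum.

\begin{lemma}\label{lm:max}
Let $\alpha\in\Kinf$ with $\alpha\le\id$, and put $\eta(s)=\frac12\alpha(s/2)$ and $\rho=(\id+\eta)^{-1}$. For $a,b,g\ge0$,
\[
a\le b-\alpha(b)+g\quad\Longrightarrow\quad a\le\max\{\rho(b),\eta^{-1}(g)\}.
\]
\end{lemma}

\begin{proof}
Suppose $g<\eta(a)$. Since $\eta(a)\le a/4$, we have $b\ge a-g\ge a/2$. Hence $\alpha(b)\ge2\eta(a)$, and $b\ge a+\eta(a)$.
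\end{proof}

Note that $\rho\in\Kinf$ and $\rho(s)<s$ for $s>0$. So $\rho^n(s)$ decreases to a fixed point of $\rho$, which must be zero.

\section{Main Results}\label{sec:main}

\subsection{Scalar: The Counting Lemma}
All reasoning about switching is contained in the next lemma. In its application, $v_k$ is the active optimal value, $r_k$ measures the whole state, and $e$ measures the disturbance.

\begin{lemma}\label{lm:count}
Let $\rho,\kappa\in\Kinf$ satisfy $\rho\le\id\le\kappa$, and put $\chi=\kappa^{M+1}$. Let $\sigma$ be any switching signal, let $e\ge0$, and let $0\le v_k\le r_k$ be sequences such that
\begin{align}
v_k&\le\max\{\rho(v_{p(k)}),e\}\quad\text{if $p(k)$ exists},\tag{A}\label{eq:A}\\
r_k&\le\kappa\big(\max\{\rho^{k-j}(r_j),e,v_j,\dots,v_{k-1}\}\big)\quad\text{if $j\le k$}.\tag{B}\label{eq:B}
\end{align}
Then, for all integers $n\ge0$ and $k\ge Mn^3+n$,
\begin{equation}\label{eq:count}
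r_k\le\kappa^{M+2}\big(\max\{\rho^n(\chi(r_0)),\chi(e)\}\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Overshoot.} Fix $j$, and for $k\ge j$ let
\[
m_k=\max\{r_j,e,v_j,\dots,v_{k-1}\}.
\]
By \eqref{eq:B}, $v_k\le r_k\le\kappa(m_k)$, so $m_{k+1}\le\kappa(m_k)$. Moreover, $m_{k+1}=m_k$ if $k=j$ and, by \eqref{eq:A}, if $p(k)\ge j$. Any other $k$ is the first activation of its MPC from $j$ on, so there are at most $M$ of them. Hence $m_k\le\kappa^M(m_j)$, and
\begin{equation}\label{eq:over}
r_k\le\chi(\max\{r_j,e\})\quad\text{for all }j\le k.
\end{equation}

\emph{Decay.} Let $c=\max\{\rho^n(\chi(r_0)),\chi(e)\}\ge e$. By \eqref{eq:over}, $\rho^n(v_l)\le\rho^n(r_l)\le c$ for every $l$. Call an instant \emph{early} if it is among the first $n$ instants of one of the first $n$ runs of its MPC. At most $Mn^2$ instants are early. At any other instant $k$, the map $p$ can be applied $n$ times, so \eqref{eq:A} gives
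\[
v_k\le\max\{\rho^n(v_{p^n(k)}),e\}\le c .
\]
Split $[0,Mn^3+n)$ into $Mn^2+1$ blocks of length $n$. One block, say $[j-n,j)$, contains no early instant, and \eqref{eq:B} on this block gives $r_j\le\kappa(c)$. By \eqref{eq:over}, $r_k\le\chi(\kappa(c))$ for all $k\ge j$, which proves \eqref{eq:count}.
\end{proof}

\subsection{Robust: Input-to-State Stability of the pSMPC}
\begin{theorem}[{\cite[Theorem~2]{ngc}}]\label{th:main}
Let Assumptions~\ref{as:model}--\ref{as:term} hold, and let $W_i,\gamma_i\in\Kinf$ for $i\in\mathcal I$. There are $\beta\in\mathcal{KL}$ and $\gamma\in\Kinf$ with the following property. Suppose that any two consecutive activations $j<k$ of any MPC $i$ satisfy
\begin{multline}\label{eq:sw}
\overline V_i(x^i(k))-\overline V_i(x^i(j))\\
\le-W_i(\|x^i(j)\|)+\gamma_i(\|\nu(t_k)\|).
\end{multline}
Then the pSMPC obeys the ISS estimate
\begin{equation}\label{eq:iss}
|x(k)|\le\max\{\beta(|x(0)|,k),\gamma(\|\nu\|_\infty)\}\quad\text{for all }k,
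\end{equation}
and the plant state satisfies $\|\xi(t_k)\|\le\overline\alpha^{-1}(M|x(k)|)$.
\end{theorem}

\begin{proof}
As $\mathcal I$ is finite, we may assume that $\alpha_3\le\min\{\alpha_2,W_i\}$ and $\alpha_4\ge\gamma_i$ for all $i$, and that $\omega\ge\id$. Take $\eta,\rho$ from Lemma~\ref{lm:max} with $\alpha=\alpha_3\circ\alpha_2^{-1}$, and put $\theta=\eta^{-1}\circ\alpha_4$. We apply Lemma~\ref{lm:count} to
\begin{gather*}
v_k=\overline V_{\sigma(k)}(x^{\sigma(k)}(k)),\qquad r_k=\alpha_2(|x(k)|),\\
e=\theta(\omega(\|\nu\|_\infty)).
\end{gather*}
By \eqref{eq:v1}, $0\le v_k\le r_k$.

\emph{Condition \eqref{eq:A}.} Inequality \eqref{eq:sw} at an activation, and \eqref{eq:v2} at any other instant, give
\[
v_k\le v_{p(k)}-\alpha(v_{p(k)})+\alpha_4(\omega(\|\nu\|_\infty)).
\]
Lemma~\ref{lm:max} turns this into \eqref{eq:A}.

\emph{Condition \eqref{eq:B}.} The applied input is part of the active cost, so $\|u(l)\|^2_{R_{\sigma(l)}}\le v_l$. Each $f_i(0,\cdot)$ is continuous and vanishes at zero. Hence there is a fixed $\phi\in\Kinf$, $\phi\ge\id$, with $\theta(\|f_i(0,u(l))\|)\le\phi(v_l)$ for all $i$ and $l$.

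Fix $i$ and $j$, and define $z(j)=0$ and $z(l+1)=f_i(z(l),u(l))$. By \eqref{eq:d1}, \eqref{eq:d2}, and Lemma~\ref{lm:max},
\[
V_{\delta,i}(f_i(x,u)+w,f_i(z,u))\le\max\{\rho(V_{\delta,i}(x,z)),\theta(\|w\|)\}.
\]
Iterate this for the pair $(x^i,z)$, and for the pair $(0,z)$ with $w=-f_i(0,u(l))$. This yields
\begin{align*}
\alpha_1(\|x^i(k)-z(k)\|)&\le\max\{\rho^{k-j}(r_j),e\},\\
\alpha_1(\|z(k)\|)&\le\max_{j\le l<k}\phi(v_l).
\end{align*}
The triangle inequality gives \eqref{eq:B} with $\kappa(s)=\alpha_2\big(2\alpha_1^{-1}(\phi(s))\big)\ge s$.

\emph{Conclusion.} Let $n(k)$ be the largest integer $n$ with $Mn^3+n\le k$, and let $\psi=\alpha_2^{-1}\circ\kappa^{M+2}$. Then \eqref{eq:count} gives \eqref{eq:iss} with
\[
\beta(\cdot,k)=\psi\circ\rho^{n(k)}\circ\chi\circ\alpha_2,\qquad\gamma=\psi\circ\chi\circ\theta\circ\omega .
\]
Here $\beta\in\mathcal{KL}$ because $n(k)$ increases to infinity. The bound on $\xi$ follows from Assumption~\ref{as:trans}.
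\end{proof}

\begin{remark}
If the maps $T^i$ are continuous on the plant's state space $\mathbb R^{\dim\xi}$ and vanish at zero, then $|x(0)|$ is bounded by a $\Kinf$ function of $\|\xi(t_0)\|$. Theorem~\ref{th:main} then gives an ISS estimate in terms of $\xi$ alone.
\end{remark}

\subsection{Discussion}
The argument in \cite{ngc} applies the asymptotic gain of each unswitched loop to the switched trajectory, and it takes limits along the activations of every MPC. The first step needs justification, since other controllers act in between. The second presumes infinitely many activations and bounds the state only at those instants. Neither issue arises above, because the count of early instants is valid whether an MPC is activated infinitely often, finitely often, or never.

Beyond Proposition~\ref{pr:single}, open-loop stability enters only through \eqref{eq:B}, where it controls the states that the active MPC does not see. If all modes share one state, that step reduces to a single line.

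\begin{corollary}\label{co:common}
Let $x(k+1)=g_{\sigma(k)}(x(k),\nu(k))$ have finitely many modes. Suppose that each mode has a function $\overline V_i$ satisfying \eqref{eq:v1} and
\[
\overline V_i(g_i(x,\nu))-\overline V_i(x)\le-\alpha_3(\|x\|)+\alpha_4(\|\nu\|).
\]
Given $W_i,\gamma_i\in\Kinf$, one estimate \eqref{eq:iss} holds for all solutions that satisfy \eqref{eq:sw} with $x^i=x$ and $t_k=k$.
\end{corollary}

\begin{proof}
Define $v_k,r_k,e$ as before, with $\omega=\id$, and obtain \eqref{eq:A} in the same way. For $k\ge1$,
\[
\alpha_1(\|x(k)\|)\le\overline V_{\sigma(k-1)}(x(k))\le\max\{v_{k-1},e\}.
\]
So \eqref{eq:B} holds with $\kappa=\alpha_2\circ\alpha_1^{-1}$, and Lemma~\ref{lm:count} applies.
\end{proof}

For $\nu=0$, this is a uniform discrete-time version, with $\Kinf$ decrease rates, of the criterion behind the nominal framework of \cite{ngc}. Recursive feasibility of that framework is a separate question and is not treated here.

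\section{Numerical Example}\label{sec:ex}
Both examples can be checked by hand. Static feedbacks stand in for the MPCs, with $\overline V_i=|x^i|$ and $r_k=|x(k)|$. In each case, $\overline V_i$ satisfies \eqref{eq:v1} and \eqref{eq:v2}.

\subsection{Setup}
In the first example, $|w^i|\le d$ and
\begin{align*}
x^1(k+1)&=\tfrac12x^1+u_1+4u_2+w^1,\\
x^2(k+1)&=\tfrac12x^2+4u_1+u_2+w^2.
\end{align*}
Controller $i$ sets $u_i=-x^i/2$ and the other input to zero. The supervisor uses \eqref{eq:sw} with $W_i(s)=s/2$ and a disturbance term of at most $d$.

The second example has a scalar input and
\begin{align*}
x^1(k+1)&=\tfrac12x^1+u+w^1,\\
x^2(k+1)&=(\tfrac12+u^2)x^2+w^2.
\end{align*}
Controller 1 applies $-x^1/2$, saturated to $\mathcal U_1=[-1,1]$. Controller 2 applies $0\in\mathcal U_2=[-\frac12,\frac12]$.

\subsection{Results}
In the first example, unconstrained alternation with $d=0$ produces the divergent sequence $(1,0)$, $(0,-2)$, $(4,0),\dots$ Under \eqref{eq:sw}, however,
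\[
v_k\le\tfrac12v_{p(k)}+d,\qquad r_{k+1}\le\tfrac12r_k+2v_k+d.
\]
So \eqref{eq:A} and \eqref{eq:B} hold with $\rho(s)=\frac34s$, $e=4d$, and $\kappa(s)=9s$. Lemma~\ref{lm:count} gives
\[
r_k\le9^7\max\{(3/4)^nr_0,\,4d\}\quad\text{for }k\ge2n^3+n.
\]

In the second example, each model is a contraction for the inputs of its own set $\mathcal U_i$. Take $\sigma\equiv1$, so that \eqref{eq:sw} is vacuous, and let $x(0)=(2,1)$ and $w\equiv(2,0)$. Then $x^1\equiv2$, $u\equiv-1$, and $x^2(k)=(3/2)^k$. Thus \eqref{eq:v1}, \eqref{eq:v2}, and \eqref{eq:sw} do not imply ISS when the models see different states, even if each model is open-loop stable for its own inputs. This is why Assumption~\ref{as:open} refers to all plant inputs.

\section{Conclusion}
Under Assumptions~\ref{as:model}--\ref{as:term}, the ISS theorem for parallel-Switched MPC follows from two counts. At most $M$ instants can raise the running bound on the active optimal value, and at most $Mn^2$ instants lack $n$ preceding contractions. The resulting estimate is explicit and independent of the supervisor's choices. Its constants are conservative, and sharpening them for quadratic value functions would be a natural next step.

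\begin{thebibliography}{00}
\bibitem{ngc} E. Niep\"otter, A. Grimm, and T. Cunis, ``Novel multi-objective switched model predictive control with feasibility and stability guarantees,'' arXiv:2511.12145, 2025.
\bibitem{peleties} P. Peleties and R. DeCarlo, ``Asymptotic stability of $m$-switched systems using Lyapunov-like functions,'' in \emph{Proc. American Control Conference}, 1991.
\bibitem{branicky} M. S. Branicky, ``Multiple Lyapunov functions and other analysis tools for switched and hybrid systems,'' \emph{IEEE Trans. Automat. Contr.}, vol.~43, no.~4, 1998.
\bibitem{liberzon} D. Liberzon, \emph{Switching in Systems and Control}. Birkh\"auser, 2003.
\bibitem{vu} L. Vu, D. Chatterjee, and D. Liberzon, ``Input-to-state stability of switched systems and switching adaptive control,'' \emph{Automatica}, vol.~43, no.~4, 2007.
\bibitem{liu} S. Liu, A. Tanwani, and D. Liberzon, ``ISS and integral-ISS of switched systems with nonlinear supply functions,'' \emph{Math. Control Signals Syst.}, vol.~34, 2022.
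\bibitem{ahmed} S. Ahmed, P. Bachmann, and S. Trenn, ``Lyapunov characterization for ISS of impulsive switched systems,'' arXiv:2410.22521, 2024.
\bibitem{magni} L. Magni, R. Scattolini, and M. Tanelli, ``Switched model predictive control for performance enhancement,'' \emph{Int. J. Control}, vol.~81, no.~12, 2008.
\bibitem{mueller} M. A. M\"uller and F. Allg\"ower, ``Improving performance in model predictive control: Switching cost functionals under average dwell-time,'' \emph{Automatica}, vol.~48, no.~2, 2012.
\bibitem{koehler} J. K\"ohler and M. N. Zeilinger, ``A model predictive control framework with robust stability guarantees under unbounded disturbances,'' arXiv:2207.10216.
\bibitem{tran} D. N. Tran, C. M. Kellett, and P. M. Dower, ``Equivalences of stability properties for discrete-time nonlinear systems,'' \emph{IFAC-PapersOnLine}, vol.~48, no.~11, 2015.
\bibitem{jiang} Z.-P. Jiang and Y. Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol.~37, no.~6, 2001.
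\bibitem{gruene} L. Gr\"une and C. M. Kellett, ``ISS-Lyapunov functions for discontinuous discrete-time systems,'' \emph{IEEE Trans. Automat. Contr.}, vol.~59, no.~11, 2014.
\bibitem{sontag} E. D. Sontag and Y. Wang, ``New characterizations of input-to-state stability,'' \emph{IEEE Trans. Automat. Contr.}, vol.~41, no.~9, 1996.
\end{thebibliography}

\end{document}
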